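# Beyond Dual Norms: *p*-Norm Loss Bounds for All *p* at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the worst-case square loss bound that Gentile proved for the $p$-norm algorithms. That bound charges a comparison vector $\mathbf u$ the amount $(p-1)X_p^2\|\mathbf u\|_q^2$, where $p$ is chosen in advance. We strengthen it in two ways. First, the product of dual norms need only appear inside a logarithm. Outside the logarithm it is replaced by a quantity that is at most this product for every $p$ and that ignores irrelevant attributes. Second, one algorithm achieves such a bound for all $p\ge2$ simultaneously. In dimension $n$ the factor $p-1$ then becomes $(1+\varepsilon)p+O_\varepsilon(\ln\ln n)$. On any fixed interval of exponents we determine the optimal factor, which is $(1+o(1))\ln\ln n$. The bounds do not depend on the number of trials or on the range of the labels. A related classifier without parameters learns noisy $r$-of-$k$ threshold functions with a mistake bound linear in $k$, which answers a question of Gentile.

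**Keywords:** on-line learning, loss bounds, dual norms, adaptive algorithms, lower bounds

## 1. Introduction

We study on-line prediction with linear functions. In trial $t$ a learner sees an instance $\mathbf x_t\in\mathbb R^n$, outputs a prediction $\hat y_t$, and is told the label $y_t$. In linear regression its cumulative loss $L_A=\sum_t\frac12(y_t-\hat y_t)^2$ is compared with the loss $L_{\mathbf u}=\sum_t\frac12(y_t-\mathbf u\cdot\mathbf x_t)^2$ of a fixed vector $\mathbf u$. Given $c>0$, we say that the learner has *penalty* $R$ against $\mathbf u$ if

$$L_A\le(1+c)L_{\mathbf u}+\frac{1+c}{2c}\,R.\tag{1}$$

The $p$-norm algorithms were introduced for classification by Grove, Littlestone, and Schuurmans (2001). Gentile (2003, Theorem 7) carried them over to regression and proved that they have penalty $(p-1)B_p$ against every $\mathbf u$, where

$$B_p=X_p^2\|\mathbf u\|_q^2,\qquad X_p=\max_t\|\mathbf x_t\|_p,\qquad \tfrac1p+\tfrac1q=1 .$$

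The learner needs no information about $\mathbf u$, the labels or the number of trials. Later work tuned the learning rate on-line when $\|\mathbf u\|_q$ has a known bound (Auer, Cesa-Bianchi, & Gentile, 2002), and dispensed with knowledge of $X_p$ (Orabona, Crammer, & Cesa-Bianchi, 2015).

Two weaknesses remain. A poor choice of $p$ can inflate the penalty by a power of $n$. Moreover, even the best $p$ may give a penalty quadratic in the number of relevant attributes when a linear one is possible.

Our first main result concerns a fixed $p$. We define a quantity $\Gamma\le\min_pB_p$ that involves only the attributes with $u_i\ne0$. Theorem 5 gives, for any $\varepsilon\in(0,1]$ and in any dimension, the penalty

$$\min\Big\{(1+\varepsilon)(p-1)B_p,\ \ O\Big(\frac p\varepsilon\,\Gamma\ln\frac{eB_p}{\Gamma}\Big)\Big\}.$$

This loses at most a factor $1+\varepsilon$ against Gentile's bound, while the dependence on $B_p/\Gamma$ drops from linear to logarithmic.

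Our second main result removes the choice of $p$. Theorem 6 gives a single algorithm with penalty

$$O\Big(\Gamma\cdot\inf_{p\ge2}\Big(p\ln\frac{eB_p}{\Gamma}+\ln\ln n\Big)\Big)\ \le\ O\Big(\inf_{p\ge 2}\,(p+\ln\ln n)B_p\Big).$$

The cost of adaptation is thus added to $p$. In earlier methods for competing with many norms, which treat Lipschitz losses, it is a multiplicative factor (Foster et al., 2017; Cutkosky, 2019; Bhaskara et al., 2020). Theorem 11 shows that the logarithm of $B_p/\Gamma$ is necessary, and that the term $\ln\ln n$ is optimal, including its leading constant.

In classification, the same ideas yield a mistake bound with logarithmic dependence on $B_p$ (Theorem 7). From it we derive the bound for $r$-of-$k$ threshold functions requested in Section 6 of Gentile (2003) (Corollary 9).

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the loss bounds. Section 5 contains applications, comparisons with earlier work, and lower bounds.

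## 2. Preliminaries

The trial sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is arbitrary. Labels are real in regression and lie in $\{-1,+1\}$ in classification. Throughout, $p\ge2$ and $q$ is dual to $p$. We write $\mathbf x^2$ for the componentwise square, put $X_{t,p}=\max_{j\le t}\|\mathbf x_j\|_p$, and let $\operatorname{sign}(0)=+1$.

**Profiles.** A *profile* of the instances is a vector $\boldsymbol\sigma\ge\mathbf 0$ such that $\boldsymbol\sigma^2$ is a convex combination of $\mathbf x_1^2,\dots,\mathbf x_T^2$. The triangle inequality for the $(p/2)$-norm gives $\|\boldsymbol\sigma\|_p\le X_p$. Define

$$\Gamma=\Gamma(\mathbf u)=\max_{\text{profiles }\boldsymbol\sigma}\Big(\sum_i|u_i|\sigma_i\Big)^2 .$$

By the inequalities of Hölder and Cauchy–Schwarz,

$$\Gamma\le B_p\quad(2\le p\le\infty),\qquad \Gamma\le\|\mathbf u\|_1\max_t\sum_i|u_i|x_{t,i}^2 .\tag{2}$$

**Two elementary facts.** The usual comparisons between norms give

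$$B_{p'}\le n^{2/p'-2/p}B_p\qquad(2\le p'\le p\le\infty).\tag{3}$$

Differentiation shows that

$$g\mapsto g\,\big(p\ln(B/g)+a\big)\ \text{ is nondecreasing on }[0,B]\text{ if }a\ge p.\tag{4}$$

Expressions of this form are read as $0$ at $g=0$.

## 3. The algorithms

For $\beta\in[\frac12,1)$, $\theta\in\mathbb R$ and $v>0$, let

$$\chi_p(\theta,v)=v^{p/2}\exp\Big(\frac{\beta\theta^2}{2v}\Big),\qquad \rho_p=\frac{p+1}{1-\beta}.$$

We set $\chi_p(0,0)=0$, and $\chi_p(\theta,0)=\infty$ for $\theta\neq0$.

The regression algorithm keeps a state $(\boldsymbol\theta,\mathbf v,s)$. As in the $p$-norm algorithms, $\boldsymbol\theta$ is updated additively. The number $v_i\ge0$ is a clock for attribute $i$, and $s\ge0$ is a global clock. For a finite set $P$ of exponents, the potential in trial $t$ is

$$\Psi_t(\boldsymbol\theta,\mathbf v,s)=\alpha_0s+\alpha_1E_t+\alpha_2N_t,$$

where

$$E_t=\sum_{i=1}^n\max_{p\in P}\frac{e^{-\rho_p/2}\,\chi_p(\theta_i,v_i)}{X_{t,p}^p\,s^{p/2-1}},\qquad N_t=\sum_{p\in P}s\,\tau_p^{p/2},\qquad \tau_p=\frac{\|\boldsymbol\theta\|_p^2}{(p-1)X_{t,p}^2\,s}.$$

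When $s=0$ we always have $\mathbf v=\mathbf 0$. We then let $\Psi_t=0$ if $\boldsymbol\theta=\mathbf 0$, and $\Psi_t=\infty$ otherwise.

We use two tunings. Each also specifies an integer $m$, and we put $\kappa=\alpha_0+\alpha_1(1-\beta)m+\alpha_2|P|$.

*Single-exponent tuning.* Given $p\ge2$ and $\varepsilon>0$, take

$$P=\{p\},\quad m=1,\quad\beta=\tfrac12,\quad\alpha_1=\tfrac{2\varepsilon}3,\quad\alpha_2=\tfrac2p,\quad\alpha_0=1-\tfrac2p+\alpha_1 .$$

Then $\kappa=1+\varepsilon$.

*All-exponent tuning.* Given $n\ge16$ and $\varepsilon\in(0,\frac12]$, let $h=\lceil\sqrt{\ln n}\rceil$ and $J=\lceil\log_2(1+\ln n)\rceil$. Take

$$P=\{2^{1+j/h^2}:j=0,\dots,Jh^2\},\quad m=2hJ,\quad\beta=1-\varepsilon,\quad\alpha_0=1,\quad\alpha_1=\tfrac1m,\quad\alpha_2=\tfrac{\varepsilon}{|P|}.$$

Then $\kappa=1+2\varepsilon$, and the largest exponent is $\bar p=2^{J+1}\ge2+2\ln n$.

In both tunings $\alpha_0\ge m\alpha_1>0$.

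**Table 1.** The regression algorithm.

> Start with $(\boldsymbol\theta,\mathbf v,s)=(\mathbf 0,\mathbf 0,0)$ and set $\eta=\frac{c}{(1+c)\kappa}$. In trial $t$:
>
> - Receive $\mathbf x_t$. If $\mathbf x_t=\mathbf 0$, predict $0$ and go to the next trial.
> - Let $F_t(\delta,b)=\Psi_t(\boldsymbol\theta+\delta\mathbf x_t,\ \mathbf v+b\mathbf x_t^2,\ s+b)$ and $\phi_t(\delta)=\min_{b\ge0}F_t(\delta,b)$.
> - Predict $\hat y_t=\frac\eta2\phi_t'(0)$. Receive $y_t$ and let $\delta_t=y_t-\hat y_t$.
> - Let $b_t\ge0$ minimize $F_t(\delta_t,\cdot)$, and add $(\delta_t\mathbf x_t,\ b_t\mathbf x_t^2,\ b_t)$ to the state.

**Table 2.** The classification algorithm, with $\beta=\frac12$ and $H(\boldsymbol\theta,\mathbf v)=\sum_i\chi_p(\theta_i,v_i)$.

> Start with $(\boldsymbol\theta,\mathbf v)=(\mathbf 0,\mathbf 0)$. In trial $t$:
>
> - Predict $\hat y_t=\operatorname{sign}\big(H(\boldsymbol\theta+\mathbf x_t,\mathbf v+\mathbf x_t^2)-H(\boldsymbol\theta-\mathbf x_t,\mathbf v+\mathbf x_t^2)\big)$.
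> - If $\hat y_t\ne y_t$, add $(y_t\mathbf x_t,\ \mathbf x_t^2)$ to the state.

Lemma 2 will show that Table 1 is well defined. Its potential stays finite, so $\theta_i=0$ whenever $v_i=0$. Also, $\sqrt{\mathbf v/s}$ is a profile whenever $s>0$. A trial requires two convex minimizations in one variable, and each evaluation of $F_t$ takes $O(n|P|)$ operations.¹ A trial of Table 2 takes $O(n)$ operations.

Several ingredients come from earlier work. The function $\exp(\theta^2/2v)$, with a clock set by line search, is that of NormalHedge (Chaudhuri, Freund, & Hsu, 2009; see also McMahan & Orabona, 2014; Freund et al., 2026). Luo and Schapire (2015) use one clock per expert and weights given by finite differences. Deriving an algorithm from a potential with a restricted concavity property is the Burkholder method (Foster, Rakhlin, & Sridharan, 2018). Grids of exponents appear in Foster et al. (2017) and Cutkosky (2019). Maximizing over a parameter and then normalizing follows Shtarkov (1987). Our bounds come from the factor $v^{p/2}$, which acts as a prior on the attributes determined by the data, and from the way it interacts with the maximum over $p$.

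## 4. Loss bounds

The analysis rests on four lemmas. The first says that only $m$ exponents are effectively different, although $P$ is larger. It is proved in Appendix A.

**Lemma 1.** *In either tuning, if $\mathbf x_t\ne\mathbf 0$ and $\boldsymbol\sigma$ is a profile of $\mathbf x_1,\dots,\mathbf x_t$, then*

$$\sum_{i:\sigma_i>0}\ \max_{p\in P}\frac{\sigma_i^{p-2}x_{t,i}^2}{X_{t,p}^p}\le em .$$

The second lemma replaces the Taylor estimate in Gentile's analysis. It holds for steps $\delta$ of any size, which is why the labels can be unbounded.

**Lemma 2.** *The minimum defining $\phi_t$ is finite and attained. The function $\phi_t$ is convex and differentiable, and*

$$\phi_t(\delta)\le\phi_t(0)+\delta\phi_t'(0)+\kappa\delta^2\qquad\text{for all }\delta\in\mathbb R .$$

**Proof:** We drop the index $t$. By induction, the current state has $\theta_i=0$ whenever $v_i=0$. Attributes with $v_i=x_i=0$ contribute nothing and are ignored.

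*Convexity.* For $a\ge1$, the map $(A,w)\mapsto w(A/w)^a$ is convex on $\{A\ge0,\ w>0\}$ and nondecreasing in $A$. Hence

$$A(\theta,v)=v\,e^{\beta\theta^2/(pv)}=v+\sum_{j\ge1}\frac{(\beta/p)^j}{j!}\,v\Big(\frac{\theta^2}v\Big)^j$$

is convex. So are $s(A/s)^{p/2}=\chi_p/s^{p/2-1}$ and $s\tau_p^{p/2}$. Thus $F$ is finite and jointly convex for $b>0$.

As $b\downarrow0$ we have $F(\delta,b)\to F(\delta,0)$ in $[0,\infty]$. Indeed, the term of an attribute with $v_i=0\ne x_i$ tends to $0$ if $\delta=0$ and to $\infty$ otherwise. The other terms are continuous when $s>0$, and when $s=0$ the function $F(0,b)$ is proportional to $b$. Since $F\ge\alpha_0b$, the minimum is attained.

*A differential inequality.* Let $\mathcal D=\partial_b^++\frac12\partial_\delta^2$, where $\partial_b^+$ is the right derivative. We claim that

$$\mathcal DF\le\kappa\qquad\text{for }b>0.\tag{5}$$

In this step $(\boldsymbol\theta,\mathbf v,s)$ denotes the shifted state, and $\boldsymbol\sigma=\sqrt{\mathbf v/s}$ is its profile. Let $\psi$ be the term of $E$ with indices $i$ and $p$, and put $z=\beta\theta_i^2/(2v_i)$. Then

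$$\begin{aligned}\mathcal D\psi&=\psi\Big[\frac{1-p/2}{s}+\frac{x_i^2}{v_i}\Big(\frac{p+\beta}2-(1-\beta)z\Big)\Big]\\&\le\frac{\sigma_i^{p-2}x_i^2}{X_p^p}\,(1-\beta)\Big(\frac{\rho_p}2-z\Big)e^{z-\rho_p/2}\ \le\ \frac{1-\beta}e\cdot\frac{\sigma_i^{p-2}x_i^2}{X_p^p},\end{aligned}$$

where the last step uses $we^{-w}\le1/e$. The only factor of $\psi$ that depends on $\delta$ is $e^z$, and it is the same for all $p$. The maximum over $p$ is therefore smooth in $\delta$, and its right derivative in $b$ is that of one of the maximizing terms. Lemma 1 now gives $\mathcal DE\le(1-\beta)m$.

By Hölder's inequality, $\sum_i|\theta_i|^{p-2}x_i^2\le\|\boldsymbol\theta\|_p^{p-2}X_p^2$. Hence

$$\mathcal D\big(s\tau_p^{p/2}\big)\le\tfrac p2\,\tau_p^{p/2-1}-\big(\tfrac p2-1\big)\tau_p^{p/2}\le1,$$

the middle expression being largest at $\tau_p=1$. As $\mathcal Ds=1$, this proves (5).

*Large steps.* For $\xi>0$ let $\phi^\xi(\delta)=\min_{b\ge\xi}F(\delta,b)$. This function is finite and convex, hence continuous. Fix $\delta_0$ and a minimizer $b_0$. Then $\partial_b^+F(\delta_0,b_0)\ge0$, so (5) gives $\partial_\delta^2F(\delta_0,b_0)\le2\kappa$.

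The $C^2$ function $F(\cdot,b_0)$ lies above $\phi^\xi$ and agrees with it at $\delta_0$. So for $\kappa'>\kappa$ and any affine $l$, the function $\phi^\xi(\delta)-\kappa'\delta^2-l(\delta)$ has no local minimum at $\delta_0$. Since $\delta_0$ is arbitrary, $\phi^\xi(\delta)-\kappa'\delta^2$ never falls below one of its chords, that is, it is concave.

Letting $\kappa'\downarrow\kappa$ and $\xi\downarrow0$ shows that $\phi$ is convex and $\phi(\delta)-\kappa\delta^2$ is concave. The one-sided derivatives of $\phi$ must then coincide. The claimed bound is the tangent inequality at $0$ for the concave function. $\square$

In classification the steps are $\pm1$, and the clocks can advance by a fixed amount. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\beta=\frac12$, let $\chi_p(\theta,v)$ be finite, and let $v'=v+x^2$. Then*

$$\tfrac12\chi_p(\theta+x,v')+\tfrac12\chi_p(\theta-x,v')\le\chi_p(\theta,v)+e^{p+1/2}\big(v'^{\,p/2}-v^{p/2}\big).$$

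The last lemma moves the dual norms inside a logarithm. Its use of Jensen's inequality is familiar from relative entropy bounds for experts (e.g., Luo & Schapire, 2015).

**Lemma 4.** *Suppose that $H=\sum_i\chi_p(\theta_i,v_i)$ is finite, and let $g=(\sum_i|u_i|\sqrt{v_i})^2$. Then*

$$(\mathbf u\cdot\boldsymbol\theta)^2\le\frac{p\,g}{\beta}\,\ln\frac{\|\mathbf u\|_q^2\,H^{2/p}}{g}.$$

**Proof:** Attributes with $v_i=0$ have $\theta_i=0$ and can be dropped. If $g=0$, both sides vanish. Otherwise $\pi_i=|u_i|\sqrt{v_i/g}$ defines a probability vector. Put $Z=\sum_i\pi_i\theta_i^2/v_i$. By Cauchy–Schwarz, $(\mathbf u\cdot\boldsymbol\theta)^2\le gZ$. By the inequalities of Jensen and Hölder,

$$e^{\beta Z/(2p)}\le\sum_i\pi_ie^{\beta\theta_i^2/(2pv_i)}=\frac1{\sqrt g}\sum_i|u_i|\,\chi_p(\theta_i,v_i)^{1/p}\le\frac{\|\mathbf u\|_qH^{1/p}}{\sqrt g}.$$

Taking logarithms finishes the proof. $\square$

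### 4.1. Linear regression

We now state the two main results. Both hold for every $c>0$, every trial sequence in $(\mathbb R^n\times\mathbb R)^T$ and every $\mathbf u\in\mathbb R^n$.

**Theorem 5.** *With the single-exponent tuning, the algorithm in Table 1 satisfies (1) with*

$$R=\min\Big\{(1+\varepsilon)(p-1)B_p,\ \ 3\Big(1+\frac1\varepsilon\Big)\,p\,\Gamma\Big(3+\ln\frac{B_p}\Gamma\Big)\Big\}.$$

**Theorem 6.** *Use the all-exponent tuning, and let*

$$\Lambda_n=2+2\ln m=\ln\ln n+2\ln\ln\ln n+O(1).$$

*Simultaneously for all real $p\ge2$, the algorithm in Table 1 satisfies (1) with*

$$R=\frac{1+2\varepsilon}{1-\varepsilon}\,\Gamma\Big(p\ln\frac{B_p}\Gamma+\frac{p+1}\varepsilon+\Lambda_n\Big),\tag{6}$$

*and also, for an absolute constant $C$, with*

$$R=\Big((1+2\varepsilon)\,p+\frac C\varepsilon\ln\frac{\ln n}\varepsilon\Big)B_p .\tag{7}$$

**Proof of Theorems 5 and 6:** Let $(\boldsymbol\theta,\mathbf v,s)$ be the final state and $\Psi$ its potential.

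*Step 1: if $R_0\ge0$ and $(\mathbf u\cdot\boldsymbol\theta)^2\le R_0\Psi$, then (1) holds with $R=\kappa R_0$.*

The numbers $X_{t,p}$ are nondecreasing in $t$, and $b=0$ is allowed in the minimum. So $\phi_t(0)$ is at most the potential after the previous trial. Put $\lambda=\eta\kappa=c/(1+c)$. Summing Lemma 2 over the trials gives

$$\eta\Psi\le2\sum_t\delta_t\hat y_t+\lambda\sum_t\delta_t^2 .$$

By assumption, $2\sum_t\delta_t\,\mathbf u\cdot\mathbf x_t=2\,\mathbf u\cdot\boldsymbol\theta\le R_0/\eta+\eta\Psi$. Writing $r_t=y_t-\mathbf u\cdot\mathbf x_t$, we obtain

$$2\sum_t\delta_t(\delta_t-r_t)\le\frac{\kappa R_0}\lambda+\lambda\sum_t\delta_t^2 .$$

We finish by completing a square, as in Kivinen and Warmuth (1997). The inequality $2\delta_tr_t\le(1-\lambda)\delta_t^2+r_t^2/(1-\lambda)$ yields $\sum_t\delta_t^2\le(1+c)\sum_tr_t^2+\kappa R_0/\lambda$, which is (1).

If $s=0$, then $\boldsymbol\theta=\mathbf 0$ and we may take $R_0=0$. From now on $s>0$.

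*Step 2: for each $p\in P$, inequality (1) holds with*

$$R=\frac{\kappa}{\beta m\alpha_1}\,\Gamma\Big(p\ln\frac{B_p}\Gamma+\rho_p+2\ln m\Big).\tag{8}$$

Let $\omega=\Psi/(m\alpha_1s)$. Since $\alpha_0\ge m\alpha_1$, we have $\omega\ge1$ and $E_T\le m\omega s$. The second inequality implies

$$\sum_i\chi_p(\theta_i,v_i)\le m\,\omega\,e^{\rho_p/2}X_p^p\,s^{p/2}.$$

In Lemma 4 write $g=sg_0$. Then $g_0\le\Gamma$, because $\sqrt{\mathbf v/s}$ is a profile. We may assume $g_0>0$, since otherwise $\mathbf u\cdot\boldsymbol\theta=0$. With $W=p\ln(B_p/g_0)+\rho_p+2\ln m\ge2$, the lemma gives

$$(\mathbf u\cdot\boldsymbol\theta)^2\le\frac{sg_0}\beta(W+2\ln\omega)\le\frac{sg_0}\beta W\omega=\frac{g_0W}{\beta m\alpha_1}\,\Psi .$$

By (4) we may replace $g_0$ by $\Gamma$. Step 1 then gives (8).

*Step 3: Theorem 5.* Here $\kappa/(\beta m\alpha_1)=3(1+1/\varepsilon)$ and $\rho_p=2(p+1)\le3p$, so (8) gives the second term of the minimum. For the first, the weighted arithmetic–geometric mean inequality gives

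$$\Psi\ge s\Big(1-\frac2p+\frac2p\tau_p^{p/2}\Big)\ge s\tau_p=\frac{\|\boldsymbol\theta\|_p^2}{(p-1)X_p^2}.$$

By Hölder's inequality, Step 1 applies with $R_0=(p-1)B_p$.

*Step 4: bound (6).* Now $\kappa/(\beta m\alpha_1)=(1+2\varepsilon)/(1-\varepsilon)$ and $\rho_p=(p+1)/\varepsilon$. If $p\le\bar p$, let $p'$ be the largest element of $P$ not exceeding $p$. Then $1-p'/p\le1/h^2\le1/\ln n$, so (3) gives

$$B_{p'}\le e^{2/p'}B_p .\tag{9}$$

Hence $p'\ln(B_{p'}/\Gamma)\le p\ln(B_p/\Gamma)+2$, and (8) at $p'$ implies (6).

If $p>\bar p$, we use (8) at the exponent $2$. Since $B_2\le nB_p$ and $2\ln n\le p-2$,

$$2\ln\frac{B_2}\Gamma+\frac3\varepsilon\le p\ln\frac{B_p}\Gamma+\frac{p+1}\varepsilon ,$$

and (6) follows again.

*Step 5: bound (7).* Let $\ell=\ln(|P|/\varepsilon)$, so that $1\le\ell=O(\ln\frac{\ln n}\varepsilon)$. We first show that for $p\in P$ the algorithm has penalty

$$\big((1+2\varepsilon)p+O(\ell/\varepsilon)\big)B_p .\tag{10}$$

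If $p<2\ell$, this follows from (6), (4) and $m\le2|P|$. If $p\ge2\ell$, we use $1+w\ge w^{2/p}$ to get

$$\Psi\ge s\big(1+e^{-\ell}\tau_p^{p/2}\big)\ge e^{-2\ell/p}s\tau_p .$$

Step 1 then applies with $R_0=(p-1)e^{2\ell/p}B_p\le(p+4\ell)B_p$, which proves (10).

For a general $p\le\bar p$, apply (10) at $p'$ and use (9), together with $p'e^{2/p'}\le p+4$ and $e^{2/p'}\le e$. For $p>\bar p$, apply (10) at $\bar p$. The function $pn^{2/p}$ increases for $p\ge2\ln n$, so (3) gives $\bar pB_{\bar p}\le pB_p$ as well as $B_{\bar p}\le eB_p$. In both cases (7) follows. $\square$

### 4.2. Deterministic binary classification

Let $\mathcal M$ be the set of mistaken trials, which we assume nonempty. For a margin $\gamma>0$ let $D=\sum_{t\in\mathcal M}\max\{0,\gamma-y_t\mathbf u\cdot\mathbf x_t\}$. In classification the worst profile can be replaced by the average one. Put

$$\bar\Gamma=\Big(\sum_i|u_i|\Big(\frac1{|\mathcal M|}\sum_{t\in\mathcal M}x_{t,i}^2\Big)^{1/2}\Big)^2\le\Gamma .$$

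**Theorem 7.** *For every trial sequence, every $\mathbf u$ and every $\gamma>0$, the algorithm in Table 2 satisfies*

$$|\mathcal M|\le\frac D\gamma+\frac R{2\gamma^2}+\frac1{2\gamma^2}\sqrt{4\gamma RD+R^2},\qquad R=\bar\Gamma\Big(2p\ln\frac{B_p}{\bar\Gamma}+2p+1\Big).$$

**Proof:** After a mistake, $H$ takes the smaller of the two values compared in Table 2, and hence at most their mean. Summing Lemma 3 over attributes and mistaken trials shows that the final state satisfies

$$H\le e^{p+1/2}\sum_iv_i^{p/2}\le e^{p+1/2}|\mathcal M|^{p/2}X_p^p .\tag{11}$$

Lemma 4, with $g=|\mathcal M|\bar\Gamma$, gives $(\mathbf u\cdot\boldsymbol\theta)^2\le|\mathcal M|R$. On the other hand $\mathbf u\cdot\boldsymbol\theta\ge\gamma|\mathcal M|-D$. Solving for $|\mathcal M|$ gives the claim. $\square$

Gentile's Theorem 8, for a zero start vector, is the same inequality with $(p-1)B_p$ in place of $R$. By (4) we always have $R\le(2p+1)B_p$, and $R$ is much smaller when $\bar\Gamma\ll B_p$.

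## 5. Logarithmic and doubly logarithmic behavior

Sections 5.1 and 5.2 specialize the theorems and compare them with known bounds. Section 5.3 shows that the logarithmic terms are needed.

### 5.1. Linear regression

**Corollary 8.** *Use the all-exponent tuning with $\varepsilon=\min\{\frac12,(\ln\ln n)^{-1/2}\}$. Against every $\mathbf u$, and for all $p\ge2$ simultaneously, the algorithm has penalty*

$$\big(\ln\ln n+O(p\sqrt{\ln\ln n})\big)B_p .$$

**Proof:** By (4), replace $\Gamma$ by $B_p$ in (6). Then use $(1+2\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$. $\square$

The same algorithm retains the logarithmic behavior of Gentile's Corollary 9, whose penalty is $2e(\ln n)B_\infty$. Indeed, (6) at $p=2$, with $B_2\le nB_\infty$ and $\Gamma\le B_\infty$, gives $(2+o(1))(\ln n)B_\infty$.

The gain over the best choice of $p$ can be polynomial. Let the instances lie in $\{0,1\}^n$, and let $\mathbf u$ be the indicator of $k$ attributes of which at most one is active in any trial. If some instance has at least $k$ ones, then $B_p\ge k^2$ for every $p$. However, $\Gamma\le k$ by (2), and $B_2\le nk$. Theorem 5 with $p=2$ and $\varepsilon=1$ therefore gives the penalty $12k(3+\ln n)$.

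The closest earlier results on adapting to $p$ are for Lipschitz or linear losses. Foster et al. (2017) and Cutkosky (2019) compete with many norms and with comparison vectors of unknown length. In their bounds the factor $\sqrt p$ is multiplied by a term that grows logarithmically with $T$. For a bounded domain, Bhaskara et al. (2020, Theorem 13) lose a factor $O(\ln\ln n)$ in expected regret.

Per-attribute terms resembling $\sqrt\Gamma$ occur in Cutkosky and Orabona (2018), Cutkosky (2019), and Kempka, Kotłowski, and Warmuth (2019). These bounds are also for Lipschitz losses, and their logarithms involve $T$ and the scale of $\mathbf u$. Jacobsen and Cutkosky (2023) treat unbounded losses.

All of these are regret bounds, with coefficient one in front of $L_{\mathbf u}$, so ours do not subsume them. Conversely, they do not give (1) with a penalty that is homogeneous of degree two in $\mathbf u$ and free of $T$ and the labels. We know of no earlier bound of that kind with logarithmic dependence on $B_p$, or with an additive cost for adapting to $p$.

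### 5.2. Deterministic binary classification

An $r$-of-$k$ threshold function on $\{0,1\}^n$, where $1\le r\le k\le n$, equals $+1$ exactly when at least $r$ of $k$ specified attributes are $1$. Its *attribute error* $a_t$ is the least number of bits of $\mathbf x_t$ that must be changed for it to output $y_t$. Let $a=\sum_{t\in\mathcal M}a_t$.

**Corollary 9.** *Run the algorithm in Table 2 with $p=2$, after appending a constant attribute $1$ to each instance. For all $r$ and $k$ and every $r$-of-$k$ threshold function,*

$$|\mathcal M|\le2a+K+\sqrt{3Ka},\qquad K=32\,rk\,(2\ln n+5).$$

**Proof:** Let $\mathbf u$ be $2$ on the relevant attributes, $1-2r$ on the constant attribute, and $0$ elsewhere. Let $j_t$ be the number of active relevant attributes in trial $t$, and write $w_+=\max\{w,0\}$.

- If $y_t=+1$, then $a_t=(r-j_t)_+$, and we set $d_t=(j_t-r)_+$.
- If $y_t=-1$, then $a_t=(j_t-r+1)_+$, and we set $d_t=(r-1-j_t)_+$.

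In both cases $y_t\mathbf u\cdot\mathbf x_t=1-2a_t+2d_t$ and $j_t\le r+a_t+d_t$. With $d=\sum_{t\in\mathcal M}d_t$, put

$$Z=\mathbf u\cdot\boldsymbol\theta=|\mathcal M|-2a+2d,\qquad W=|\mathcal M|+a+d\le Z+3a .$$

The clocks of the relevant attributes sum to $\sum_{t\in\mathcal M}j_t\le rW$. So the quantity $g$ of Lemma 4 satisfies

$$\sqrt g\le2\sqrt{krW}+2r\sqrt{|\mathcal M|}\le4\sqrt{krW}.$$

Also $\|\mathbf u\|_2^2\le8kr$, and (11) gives $H\le e^{5/2}(n+1)|\mathcal M|\le2e^{5/2}nW$. By Lemma 4 and (4),

$$Z^2\le2g\Big(2\ln\frac{16krW}g+2\ln n+5\Big)\le KW\le K(Z+3a).$$

Hence $Z\le K+\sqrt{3Ka}$. Finally, $|\mathcal M|\le2a+Z$. $\square$

On Boolean instances this algorithm is a linear threshold rule, with weights $\chi_2(\theta_i+1,v_i+1)-\chi_2(\theta_i-1,v_i+1)$. It uses no information about $r$, $k$ or $a$.

Gentile's Corollary 11 has the leading term $2a$ but is quadratic in $k$. He asked for a simple and efficient algorithm with a bound $2a+c_1k\ln n+c_2\sqrt{ak\ln n}$, where $c_1$ and $c_2$ may depend on $r$. Corollary 9 supplies one, with $c_1=O(r)$ and $c_2=O(\sqrt r)$. Linear dependence on $k$ was known for suitably tuned multiplicative algorithms (Littlestone, 1988; Auer & Warmuth, 1998; Sabato et al., 2015).

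### 5.3. Lower bounds

We first adapt two classical arguments for experts (Littlestone, 1988; Cesa-Bianchi et al., 1997) to bounds of the form (1).

**Lemma 10.** *Let $M\ge2$ be a power of two. Suppose that vectors $\mathbf u_1,\dots,\mathbf u_M$ and instances $\mathbf x(\boldsymbol\zeta)$, for $\boldsymbol\zeta\in\{\pm1\}^M$, satisfy $\mathbf u_j\cdot\mathbf x(\boldsymbol\zeta)=\zeta_j$. Let $R\ge0$, and suppose that on all sequences of these instances an algorithm has penalty $a^2R$ against $a\mathbf u_j$, for all $j$ and all $a>0$. Then $R\ge\log_2M$.*

*If such an algorithm exists for every $c>0$ with the same $R$, then $R\ge(2-o(1))\ln M$ as $M\to\infty$.*

**Proof:** Present $\mathbf x(\boldsymbol\zeta_1),\dots,\mathbf x(\boldsymbol\zeta_T)$ with independent uniform labels $\pm1$. Then $\mathbb E[2L_A]\ge T$. Let $z=\mathbb E\max_j\sum_ty_t\zeta_{t,j}$. Applying (1) to the maximizing $j$ and taking expectations gives

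$$T\le(1+c)\big(T-2az+a^2T\big)+\frac{1+c}c\,a^2R .$$

The choice $a=z/(T+R/c)$ yields $R\ge(1+c)z^2/T-cT$.

For the first claim, take $T=\log_2M$ and let the $M$ sequences $(\zeta_{t,j})_{t\le T}$ run through all sign patterns. Then $z=T$, so $R\ge T$.

For the second, let the $\zeta_{t,j}$ be independent uniform signs, and let $c\to0$. This gives $R\ge z^2/T$ for every $T$. By the central limit theorem and boundedness of second moments, $z/\sqrt T$ converges as $T\to\infty$ to the expected maximum of $M$ independent standard Gaussians. That expectation is $(1-o(1))\sqrt{2\ln M}$. $\square$

**Theorem 11.**

1. *Let $p\ge2$, $c>0$, and let $d$ be an integer with $1\le d\le\log_2n$. There is a family of instances and comparison vectors with $B_p/\Gamma=4^{d/p}$ on which a penalty $K\Gamma$ requires $K\ge\frac p2\log_2(B_p/\Gamma)$. In particular, for $p\le\log_2n$, a penalty $KB_p$ requires $K\ge\lfloor p\rfloor/4$.*

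2. *Fix $\mu>0$, and let $I\subseteq(0,\frac12]$ have Lebesgue measure at least $\mu$. Suppose that, for some $c>0$, an algorithm has penalty $KB_p$ on all sequences, against all $\mathbf u$, and for all $p$ with $1/p\in I$. Then $K\ge(\frac12-o(1))\log_2\ln n$ as $n\to\infty$. If the same $K$ is attainable for every $c>0$, then*
$$K\ge(1-o(1))\ln\ln n .$$

**Proof:** 1. Apply Lemma 10 with $M=2^d$, taking the $\mathbf u_j$ to be standard unit vectors and $\mathbf x(\boldsymbol\zeta)$ to be $\boldsymbol\zeta$ padded with zeros. For $a\mathbf u_j$ we have $\Gamma=a^2$ and $B_p=4^{d/p}a^2$. Hence $K\ge d=\frac p2\log_2(B_p/\Gamma)$. For the last claim take $d=\lfloor p\rfloor$.

2\. We build $M$ blocks of attributes, each of which dominates the $p$-norm for its own value of $p$. Let $M$ be the largest power of two not exceeding $\sqrt{\ln n}/\ln\ln n$, and put

$$Q=\lfloor n^{1/M}\rfloor,\qquad\Delta=\frac\mu{2M},\qquad\lambda=Q^{-\Delta}.$$

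Since $\Delta\ln Q=(1-o(1))\,\mu\ln n/(2M^2)\to\infty$, we have $\lambda\to0$.

The set $I$ contains points $\xi_1<\dots<\xi_M$ with gaps at least $\Delta$. Otherwise fewer than $M$ intervals of length $2\Delta$ would cover it.

Block $j$ consists of $Q^{j-1}$ attributes. For large $n$ the blocks use at most $Q^M\le n$ attributes, and the others are always $0$. Define magnitudes by $w_1=1$ and $w_{j+1}=w_jQ^{-(\xi_j+\xi_{j+1})/2}$. Let $\mathbf x(\boldsymbol\zeta)$ equal $\zeta_jw_j$ on block $j$. Let $\mathbf u_j$ equal $1/(w_jQ^{j-1})$ on block $j$ and $0$ elsewhere. Then $\mathbf u_j\cdot\mathbf x(\boldsymbol\zeta)=\zeta_j$.

Fix $k$ and take $p=1/\xi_k$. Block $j$ of any instance has $p$-norm $\nu_j=w_jQ^{(j-1)\xi_k}$, and

$$\nu_{j+1}/\nu_j=Q^{\,\xi_k-(\xi_j+\xi_{j+1})/2}.$$

This ratio is at most $Q^{-\Delta/2}$ for $j\ge k$ and at least $Q^{\Delta/2}$ for $j<k$. So $\nu_j^2\le\lambda^{|j-k|}\nu_k^2$. Since $p\ge2$,

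$$X_p^2\le\sum_j\nu_j^2\le\frac{1+\lambda}{1-\lambda}\,\nu_k^2,\qquad\text{while}\qquad\|\mathbf u_k\|_q=\frac1{\nu_k}.$$

Lemma 10 therefore applies with $R=K\frac{1+\lambda}{1-\lambda}=(1+o(1))K$. Both claims follow from $\ln M=(\frac12-o(1))\ln\ln n$. $\square$

Fix any $2\le p_1<p_2<\infty$, and consider the least factor that can replace $p-1$ in Gentile's theorem, for every $c$, when one algorithm must serve all $p\in[p_1,p_2]$. By Corollary 8 and Theorem 11, this factor is $(1+o(1))\ln\ln n$. The instances in the lower bound differ only in signs, so knowing every $X_p$ in advance would not help.

## 6. Conclusions and open problems

We have shown that the dual norms in the $p$-norm regression bound can be confined to a logarithm, and we have determined the cost of not knowing $p$. The same potential gives a classifier without parameters whose mistake bound for $r$-of-$k$ threshold functions is linear in $k$.

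Like Gentile's algorithm, our regression algorithm takes $c$ as an input. We do not know the exact cost of adapting to $c$ and $p$ together. We also do not know the best leading constant when $p$ is of order $\ln\ln n$, or whether the line search in Table 1 can be replaced by an update in closed form.

## Appendix A: Proof of Lemma 1

For every real $p\ge2$, Hölder's inequality gives

$$\sum_{i:\sigma_i>0}\frac{\sigma_i^{p-2}x_{t,i}^2}{X_{t,p}^p}\le\frac{\|\boldsymbol\sigma\|_p^{p-2}\|\mathbf x_t\|_p^2}{X_{t,p}^p}\le1.\tag{12}$$

This settles the single-exponent tuning.

For the other tuning, note that the claim is unchanged when all instances are rescaled by a common factor. So assume $X_{t,\infty}=1$. The function

$$f(p)=\ln X_{t,p}^p=\ln\max_{j\le t}\sum_i|x_{j,i}|^p$$

is convex and nonincreasing on $(0,\infty)$, with values in $[0,\ln n]$. On an interval $[a,2a]$ its right derivative $f'$ is therefore nondecreasing, with values in $[-(\ln n)/a,\,0]$.

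Cut $[a,2a]$ into $h$ equal parts. For $j=1,\dots,h-1$, cut it also at the first point, if any, where $f'\ge-j(\ln n)/(ah)$. This produces at most $2h-1$ pieces. Each has length at most $a/h$, and in its interior $f'$ varies by at most $(\ln n)/(ah)$. On each piece, then, the chord of $f$ exceeds $f$ by at most $(\ln n)/h^2\le1$.

Doing this for $a=2,4,\dots,2^J$ covers $[2,\bar p]$. The set $P^*$ of endpoints has at most $(2h-1)J+1\le m$ elements.

If $p$ lies in the piece $[p_-,p_+]$, then $(p-2)\ln\sigma_i-f(p)$ exceeds the linear interpolation of its values at $p_-$ and $p_+$ by at most $1$. Hence

$$\max_{p\in P}\frac{\sigma_i^{p-2}}{X_{t,p}^p}\le e\max_{p\in P^*}\frac{\sigma_i^{p-2}}{X_{t,p}^p}\le e\sum_{p\in P^*}\frac{\sigma_i^{p-2}}{X_{t,p}^p}.$$

Multiply by $x_{t,i}^2$, sum over $i$, and apply (12) to each $p\in P^*$. $\square$

## Appendix B: Proof of Lemma 3

The case $x=0$ is trivial. If $v=0$, then $\theta=0$ and the left side equals $e^{1/4}|x|^p$, so the claim holds. Otherwise put

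$$\tau=\frac{x^2}{v'}\in(0,1),\qquad z=\frac{\theta^2}{4v},\qquad\lambda=\frac{\tau(1+\tau)}2 .$$

Note that $\tau/2\le\lambda\le\tau$ and $1-\lambda=(1-\tau)(1+\tau/2)$. Since $\cosh w\le e^{w^2/2}$, the left side of the lemma satisfies

$$v'^{\,p/2}\exp\Big(\frac{\theta^2+x^2}{4v'}\Big)\cosh\Big(\frac{\theta x}{2v'}\Big)\le v'^{\,p/2}\exp\Big((1-\lambda)z+\frac\tau4\Big).$$

From $\ln(v'/v)\le\tau/(1-\tau)$ we get $(1-\lambda)\ln(v'/v)\le\tau(1+\tau/2)\le2\lambda$. The last display is therefore at most

$$\chi_p(\theta,v)^{1-\lambda}\big(e^{p+1/2}v'^{\,p/2}\big)^\lambda\le\chi_p(\theta,v)+\tau\,e^{p+1/2}v'^{\,p/2},$$

by the weighted arithmetic–geometric mean inequality. Finally,

$$\tau v'^{\,p/2}=v'^{\,p/2}-v\,v'^{\,p/2-1}\le v'^{\,p/2}-v^{p/2}.\qquad\square$$

## Note

1. The analysis assumes that the one-dimensional minimizations are exact. If $b$ minimizes $F_t(0,\cdot)$, then $\hat y_t=\mathbf w_t\cdot\mathbf x_t$ with $\mathbf w_t=\frac\eta2\nabla_{\boldsymbol\theta}\Psi_t(\boldsymbol\theta,\mathbf v+b\mathbf x_t^2,s+b)$, where attributes whose clock is zero get weight zero. This follows from $\phi_t(\delta)\le F_t(\delta,b+\delta^2)=\phi_t(0)+\frac2\eta\delta\,\mathbf w_t\cdot\mathbf x_t+O(\delta^2)$. Unlike Gentile's weights, $\mathbf w_t$ may depend on the current instance, as in Azoury and Warmuth (2001).
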